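# A Short Convergence Proof for Stochastic Smoothed Multi-Level Compositional Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Gao showed that a smoothed, variance-reduced gradient descent ascent method finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of a multi-level compositional nonconvex-PL minimax problem in $O(\kappa^{3/2}/\epsilon^3)$ iterations. We give a short, self-contained proof of their main theorem, with the same bound and the same step sizes. In the norm defined by the step sizes, the method is gradient descent with a small relative error on the classical potential of smoothed gradient descent ascent. A single lemma shows that the stochastic estimators add only another relative error and a noise term. No stochastic potential function is needed.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)}, \tag{1}$$

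in which $f=\mathbb E[f(\cdot,\cdot;\zeta)]$ and $g^{(k)}=\mathbb E[g^{(k)}(\cdot;\xi^{(k)})]$ are accessible only through samples. The objective may be nonconvex in $x$, and it satisfies the Polyak-Łojasiewicz (PL) inequality in $y$.

The main result of Zhang and Gao [1, Theorem 4.1] is a convergence bound for their algorithm Smoothed-SMCGDA-VR. Their proof adds $K+2$ weighted estimation errors to a potential function and expands its increment. It then chooses the weights and step sizes so that every unwanted coefficient is nonpositive. This takes seven lemmas and Eqs. (22)–(99) of [1], with further lemmas imported from earlier papers. **Can the same theorem be proved without this joint calculation?**

Table 1: The two proofs of Theorem 4.1.

| Ingredient | Proof in [1] | This paper |
|---|---|---|
| Estimation errors in the potential | $K+2$, with weights to be solved for | None |
| Estimator recursions | Separate lemmas for $h^{(k)}$, $p$, $q$ | One lemma |
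| Lipschitz solution maps, smooth dual function, minimax equality | Used | Not used |
| Auxiliary dual iterate | Used | Not used |
| Imported lemmas | Yes | None |

Our contributions are as follows.

- We identify the smoothed iteration as gradient descent with relative error on a known potential (Lemma A.4). The argument is deterministic and uses the PL inequality once.
- We control all $K+2$ estimators with one lemma (Lemma A.2). The theorem then follows by substituting one scalar inequality into another.
- We make explicit the hypotheses that the proof in [1] uses without stating (Appendix B). In particular, function values and Jacobians must be sampled independently. We show that the bound is false when they share a sample.

The stagewise algorithm of [1] is a separate result and is not treated here.

## 2 Related Work

### 2.1 Stochastic Compositional Minimization Optimization

The estimator used below is STORM, and its one-step error recursion is due to Cutkosky and Orabona [4]. Variance reduction gives $O(1/\epsilon^3)$ complexity for multi-level minimization [5, 6], and the chain-rule estimates in Lemma A.1 are standard in that literature. Bounding the cumulative STORM error separately from the descent argument appears in [7]. Jiang et al. [8] propagate time-averaged errors and increments from level to level for momentum estimators. This is the closest precedent for Lemmas A.2 and A.3. Zhang and Lan [9] explain the need for resampling in nested problems.

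### 2.2 Stochastic Compositional Minimax Optimization

Smoothed gradient descent ascent and its potential come from Zhang, Xiao, Sun and Luo [2]. Yang, Orvieto, Lucchi and He [3] treated the nonconvex-PL case, and our inequality (18) is a form of their error bound. Zheng et al. [10] interpret the averaging of proximal variables as an approximate gradient step. Zhang and Gao [1] extended the analysis of [3] to problem (1). Khan and Xu [11] combine a potential of the same type with SPIDER, for objectives without nested expectations. Gradient descent with relative error is classical [12]. What we add is the reduction of the entire stochastic three-variable iteration to that setting.

## 3 Preliminaries

### 3.1 Notations

Let $G^{(k)}=g^{(k)}\circ\cdots\circ g^{(1)}$, with $G^{(0)}(x)=x$. Put $F(x,y)=f(G(x),y)$ and $\Phi(x)=\max_yF(x,y)$. For a smoothing parameter $\omega$, define

$$F_\omega(x,y;z)=F(x,y)+\tfrac\omega2\|x-z\|^2,\qquad d(y;z)=\min_xF_\omega(x,y;z),\qquad \Phi_\omega(z)=\min_x\big\{\Phi(x)+\tfrac\omega2\|x-z\|^2\big\}.$$

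The potential of [2, 3], evaluated at the $t$-th iterate, is

$$\mathcal P_t=F_\omega(x_t,y_t;z_t)+2\big(\Phi_\omega(z_t)-d(y_t;z_t)\big). \tag{2}$$

Since $F_\omega\ge d$ and $\Phi_\omega\ge d$, we have $\mathcal P_t\ge\Phi_\omega(z_t)\ge\Phi^*:=\inf\Phi$.

For $U=(u^{(0)},\dots,u^{(K)},y)$ and a sample $\theta=(\theta^{(1)},\dots,\theta^{(K)},\zeta)$, where $\theta^{(k)}$ has the law of $\xi^{(k)}$, set

$$\psi_x(U;\theta)=\nabla g^{(1)}(u^{(0)};\theta^{(1)})\cdots\nabla g^{(K)}(u^{(K-1)};\theta^{(K)})\nabla_1f(u^{(K)},y;\zeta),\qquad \psi_y(U;\theta)=\nabla_2f(u^{(K)},y;\zeta).$$

Their means are $\psi_x(U)$ and $\psi_y(U)$. Here $\nabla g$ is the transposed Jacobian, measured in the operator norm. For any sequence, $\Delta u_t=u_{t+1}-u_t$.

### 3.2 Assumptions

**Assumption 3.1** (Smoothness). Each $g^{(k)}$ is $C_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian. The function $f$ is $C_f$-Lipschitz in its first argument and has an $L_f$-Lipschitz gradient. The sampled functions satisfy the same bounds.

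For $0\le k\le K$, define

$$\ell_k=C_g^{2K-k}L_f+C_g^{K-1}C_fL_g\sum_{j=k}^{K-1}C_g^{j-k},\qquad \ell=\max\{L_f,\ell_0\}.$$

**Assumption 3.2** (Variance). The samples of $g^{(k)}$, $\nabla g^{(k)}$ and $\nabla f$ are unbiased and have variance at most $\sigma^2$. All draws $\xi_t^{(k)},\theta_t^{(k)},\zeta_t$ are mutually independent.

**Assumption 3.3** (PL condition). The function $\Phi$ is finite and bounded below. For some $\mu\in(0,\ell]$ and all $x,y$,
$$\|\nabla_yF(x,y)\|^2\ge2\mu\big(\Phi(x)-F(x,y)\big).$$

Put $\kappa=\ell/\mu$, fix any $\omega>\ell$, and let $m=\omega-\ell$. By Lemma A.1(iii), $F_\omega(\cdot,y;z)$ and its maximum over $y$ are $m$-strongly convex, so both minima in Section 3.1 are attained. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K,C_g,L_g,C_f,L_f,\omega$.

### 3.3 Challenges

There are two difficulties. First, the algorithm follows the gradient of $F_\omega$, whereas the function that should decrease is $\mathcal P$. Second, each estimator tracks a target that moves with the estimators below it. We handle both by bounding the resulting error by a fixed fraction of the step, plus noise.

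## 4 Algorithm 1: Smoothed-SMCGDA-VR

### 4.1 Algorithmic Design

The *STORM estimator* of a map $\phi=\mathbb E[\phi(\cdot;\xi)]$ along inputs $w_t$, with weight $\beta\in(0,1]$, is

$$\hat\phi_{t+1}=\phi(w_{t+1};\xi_{t+1})+(1-\beta)\big(\hat\phi_t-\phi(w_t;\xi_{t+1})\big), \tag{3}$$

where $\hat\phi_0$ is the average of $S$ independent samples at $w_0$. The algorithm of [1] consists of $K+2$ such estimators and three updates.

**Algorithm 1** [1]. Start from $(x_0,y_0,z_0)$. Write $h_t^{(0)}=x_t$ and $U_t=(h_t^{(0)},\dots,h_t^{(K)},y_t)$. At each time $t\ge0$:

1. For $k=1,\dots,K$, let $h_t^{(k)}$ be the STORM estimator of $g^{(k)}$ along $h^{(k-1)}_t$, with weight $\alpha\eta^2$ and samples $\xi_t^{(k)}$.
2. Let $\tilde p_t$ and $q_t$ be the STORM estimators of $\psi_x$ and $\psi_y$ along $U_t$, with weights $\rho_x\eta^2$ and $\rho_y\eta^2$ and samples $\theta_t$. Put $p_t=\tilde p_t+\omega(x_t-z_t)$.
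3. Set $x_{t+1}=x_t-\eta\gamma_xp_t$, $\;y_{t+1}=y_t+\eta\gamma_yq_t$, and $z_{t+1}=z_t+\eta\gamma_z(x_{t+1}-z_t)$.

In [1] the term $\omega(x_t-z_t)$ is carried inside the recursion, which gives the same $p_t$.

### 4.2 Theoretical Analysis

Let $\lambda=\sqrt2\,C_g$ and $D_k=K\big(\gamma_x\ell_k^2+\gamma_yL_f^2C_g^{2(K-k)}\big)$. The hyperparameters are positive, the three STORM weights are at most $1$, and

$$\gamma_y=\frac{m^2}{64\ell^2}\gamma_x,\qquad \gamma_z=\frac{m\mu}{1536\,\omega}\gamma_y,\qquad \eta\gamma_x\le\frac1{2(\omega+\ell)},\qquad \eta\gamma_y\le\frac1{16\ell}, \tag{4}$$

$$\begin{gathered}\rho_x\ge32(K+1)\ell^2\gamma_x\max\Big\{\gamma_x\sum_{k=0}^K\lambda^{2k},\,\gamma_y\Big\},\\ \rho_y\ge80L_f^2\gamma_y\max\{\gamma_x\lambda^{2K},\gamma_y\},\qquad \alpha\ge64\gamma_x\sum_{k=1}^KD_k\lambda^{2k}.\end{gathered} \tag{5}$$

These conditions follow from those imposed in [1], numerical constants included (Appendix B.1).

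**Theorem 4.1.** *Under Assumptions 3.1–3.3 and conditions (4)–(5), Algorithm 1 satisfies, for all $T,S\ge1$,*

$$\begin{aligned}&\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla_xF(x_t,y_t)\|^2+\kappa\|\nabla_yF(x_t,y_t)\|^2\big]\\&\quad\le O\!\left(\frac{\kappa(\mathcal P_0-\Phi^*)}{\gamma_x\eta T}+\frac{\kappa\sigma^2}{\eta^2TS}\Big(\frac1{\rho_x}+\frac1{\rho_y}+\frac1\alpha\Big)+\kappa\eta^2\sigma^2\Big(\frac{\alpha^2}{\rho_x}+\rho_x+\frac{\alpha^2}{\rho_y}+\rho_y+\alpha\Big)\right).\end{aligned} \tag{6}$$

These are the nine terms of [1, Eq. (8)], where the normalization $\Phi^*\ge0$ is implicit.

**Corollary 4.2.** *Take $\rho_x=\rho_y=\alpha=1$, a sufficiently small constant $\gamma_x$ independent of $\mu$, and $\gamma_y,\gamma_z$ as in (4). For sufficiently small $\epsilon$, let $\eta=\epsilon/\sqrt\kappa$, $S=\lceil\sqrt\kappa/\epsilon\rceil$ and $T=\lceil\kappa^{3/2}/\epsilon^3\rceil$. Then a uniformly chosen iterate satisfies*
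$$\mathbb E\big[\|\nabla_xF\|^2+\kappa\|\nabla_yF\|^2\big]=O\big((\mathcal P_0-\Phi^*+\sigma^2)\epsilon^2\big).$$

Indeed, (4) and (5) hold, and each of $\kappa/(\eta T)$, $\kappa/(\eta^2TS)$ and $\kappa\eta^2$ is at most $\epsilon^2$.

**Proof Sketch.** Let $s_t$ be the direction used by the algorithm, and let $v_t$ be the same direction with exact gradients in place of $p_t$ and $q_t$. In the norm defined by the step sizes, $v_t$ acts as the gradient of $\mathcal P$ up to relative error $0.3$. This gives, on every sample path,
$$\mathcal P_t-\mathcal P_{t+1}\ge\eta\|s_t\|_\gamma\big(0.4\|s_t\|_\gamma-1.3\|s_t-v_t\|_\gamma\big).$$
In root mean square over the run, $s-v$ is at most $0.3$ times $s$, plus noise. Since $1.3\times0.3<0.4$, summing proves the theorem. The margin is narrow only because we keep the constants of [1]. Appendix A gives the complete proof.

## 5 Conclusion

The convergence bound for Smoothed-SMCGDA-VR follows from two independent estimates. The descent estimate holds for arbitrary directions $p_t,q_t$, and the estimator bound does not use the PL condition. To analyze another estimator with the same updates, it suffices to prove the analogue of Lemma A.3.

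## References

[1] X. Zhang and H. Gao. On the convergence of stochastic smoothed multi-level compositional gradient descent ascent. *NeurIPS*, 2025.

[2] J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

[3] J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

[4] A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[5] J. Zhang and L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. arXiv:1908.11468.

[6] W. Jiang, B. Wang, Y. Wang, L. Zhang and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.

[7] K. Y. Levy, A. Kavis and V. Cevher. STORM+: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040.

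[8] W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang and Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

[9] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

[10] T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. arXiv:2212.12978.

[11] M. Khan and Y. Xu. A variance reduced framework for (non)smooth nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property. arXiv:2602.20357.

[12] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

## A Appendix: Smoothed-SMCGDA-VR

Put $a_t=\nabla_xF_\omega(x_t,y_t;z_t)$, $b_t=\nabla_yF(x_t,y_t)$ and $r_t=\omega(z_t-x_{t+1})$. The updates read

$$\Delta x_t=-\eta\gamma_xp_t,\qquad\Delta y_t=\eta\gamma_yq_t,\qquad\Delta z_t=-\eta\frac{\gamma_z}\omega r_t. \tag{7}$$

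Define the actual direction, the exact direction, and a Euclidean norm on triples by

$$s_t=(p_t,q_t,r_t),\qquad v_t=(a_t,b_t,r_t),\qquad\|(p,q,r)\|_\gamma^2=\gamma_x\|p\|^2+\gamma_y\|q\|^2+\frac{\gamma_z}\omega\|r\|^2.$$

For a random sequence $u$, let

$$[u]=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|u_t\|^2\Big)^{1/2},$$

with $\|\cdot\|_\gamma$ used for such triples. This is an $L^2$ norm, so it obeys the triangle inequality. All iterates are square integrable, by induction on $t$, because the sampled maps are Lipschitz and have bounded variance.

### A.1 Useful Lemmas

**Lemma A.1** (Chain rule).

*(i) The maps $\psi_x(\cdot;\theta)$ and $\psi_y(\cdot;\theta)$ are Lipschitz with constants $\sqrt{K+1}\,\ell$ and $L_f$, and have variance $O(\sigma^2)$.*

*(ii) Given $U$ and $x$, put $e^{(0)}=u^{(0)}-x$ and $e^{(k)}=u^{(k)}-g^{(k)}(u^{(k-1)})$ for $k\ge1$. Then*
$$\|\psi_x(U)-\nabla_xF(x,y)\|\le\sum_{k=0}^K\ell_k\|e^{(k)}\|,\qquad\|\psi_y(U)-\nabla_yF(x,y)\|\le\sum_{k=0}^KL_fC_g^{K-k}\|e^{(k)}\|.$$

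*(iii) Both partial gradients of $F$ are $\ell$-Lipschitz in each variable.*

*Proof.* Changing one factor of the product at a time gives

$$\|\psi_x(U;\theta)-\psi_x(\tilde U;\theta)\|\le C_g^{K-1}C_fL_g\sum_{j=0}^{K-1}\|u^{(j)}-\tilde u^{(j)}\|+C_g^KL_f\|(u^{(K)},y)-(\tilde u^{(K)},\tilde y)\|, \tag{8}$$

and the same bound holds for the mean. Both coefficients are at most $\ell$; for the second, note that $C_g^KL_f=(L_f\cdot C_g^{2K}L_f)^{1/2}$. Cauchy–Schwarz gives the Lipschitz constant of $\psi_x$. By independence, $\psi_x(U)$ is the product of the mean factors. Replacing the sampled factors by their means one at a time bounds the standard deviation by $(KC_g^{K-1}C_f+C_g^K)\sigma$. The claims about $\psi_y$ are among the assumptions, so (i) holds.

At $\tilde U=(G^{(0)}(x),\dots,G^{(K)}(x),y)$, the maps $\psi_x,\psi_y$ equal the partial gradients of $F$. Induction on $j$ gives $\|u^{(j)}-G^{(j)}(x)\|\le\sum_{k\le j}C_g^{j-k}\|e^{(k)}\|$. Substituting this in (8), and in the Lipschitz bound for $\psi_y$, gives (ii).

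For (iii) in the variable $x$, take $u^{(k)}=G^{(k)}(x')$ in (ii). In the variable $y$, use (8) and $L_f\le\ell$. ∎

**Lemma A.2** (STORM). *In (3), suppose that $\phi(\cdot;\xi)$ is $L$-Lipschitz with variance at most $\varsigma^2$, and that $\xi_{t+1}$ is independent of $(w_t,w_{t+1},\hat\phi_t)$. Put $e_t=\hat\phi_t-\phi(w_t)$ and $\nu=\varsigma\big(\beta+(TS)^{-1/2}\big)$. Then*

$$[e]\le\frac{L[\Delta w]+\nu}{\sqrt\beta},\qquad[\Delta\hat\phi]\le\sqrt2\,L[\Delta w]+2\nu.$$

*Proof.* Let $\varepsilon_t(w)=\phi(w;\xi_{t+1})-\phi(w)$. Then $e_{t+1}=(1-\beta)e_t+n_t$, where

$$n_t=(1-\beta)\big(\varepsilon_t(w_{t+1})-\varepsilon_t(w_t)\big)+\beta\varepsilon_t(w_{t+1}).$$

Centering does not increase a second moment, so $[n]\le(1-\beta)L[\Delta w]+\beta\varsigma$. Given $(w_t,w_{t+1},\hat\phi_t)$, the vector $n_t$ has mean zero, so
$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+\mathbb E\|n_t\|^2.$$
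Summing and using $\mathbb E\|e_0\|^2\le\varsigma^2/S$ gives $\beta[e]^2\le\varsigma^2/(TS)+[n]^2$. Hence

$$\sqrt\beta\,[e]\le(1-\beta)L[\Delta w]+\nu, \tag{9}$$

which implies the first claim. Next,
$$\Delta\hat\phi_t=\phi(w_{t+1};\xi_{t+1})-\phi(w_t;\xi_{t+1})+\beta\varepsilon_t(w_t)-\beta e_t.$$
By (9), $[\Delta\hat\phi]\le\big(1+\sqrt\beta(1-\beta)\big)L[\Delta w]+2\nu$. Finally, $\sqrt\beta(1-\beta)\le2/\sqrt{27}<\sqrt2-1$. ∎

Let $\nu_h,\nu_x,\nu_y$ be the values of $\sigma\big(\beta+(TS)^{-1/2}\big)$ at $\beta=\alpha\eta^2,\rho_x\eta^2,\rho_y\eta^2$, and set

$$N=\frac{\nu_h}{\eta\sqrt\alpha}+\frac{\nu_h+\nu_x}{\eta\sqrt{\rho_x}}+\frac{\nu_h+\nu_y}{\eta\sqrt{\rho_y}}. \tag{10}$$

**Lemma A.3** (Estimation error). *Under (4) and (5), $\;[s-v]\le0.3\,[s]+O(\sqrt{\gamma_x}\,N)$.*

*Proof.* By (7), $[\Delta x]^2/\gamma_x+[\Delta y]^2/\gamma_y\le\eta^2[s]^2$. By (4), $\gamma_y$ and $D_k$ are $O(\gamma_x)$.

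Let $e_t^{(k)}=h_t^{(k)}-g^{(k)}(h_t^{(k-1)})$. Applying Lemma A.2 for $k=1,\dots,K$ in turn gives

$$[\Delta h^{(k)}]\le\lambda^k[\Delta x]+O(\nu_h),\qquad[e^{(k)}]\le\frac{\lambda^k[\Delta x]+O(\nu_h)}{\eta\sqrt{2\alpha}}. \tag{11}$$

We pass from $v_t$ to $s_t$ through $v_t'=\big(\psi_x(U_t)+\omega(x_t-z_t),\,\psi_y(U_t),\,r_t\big)$. Lemma A.1(ii) with $e^{(0)}=0$, Cauchy–Schwarz, (11) and the condition on $\alpha$ give

$$[v'-v]\le\Big(\sum_{k=1}^KD_k[e^{(k)}]^2\Big)^{1/2}\le\frac{[s]}{\sqrt{128}}+O(\sqrt{\gamma_x}N). \tag{12}$$

Also by (11), $[\Delta U]\le\eta\max\{\gamma_x\sum_{k=0}^K\lambda^{2k},\gamma_y\}^{1/2}[s]+O(\nu_h)$. Lemmas A.1(i) and A.2 and the condition on $\rho_x$ therefore give

$$\sqrt{\gamma_x}\,[\tilde p-\psi_x(U)]\le\sqrt{\gamma_x}\,\frac{\sqrt{K+1}\,\ell\,[\Delta U]+O(\nu_x)}{\eta\sqrt{\rho_x}}\le\frac{[s]}{\sqrt{32}}+O(\sqrt{\gamma_x}N). \tag{13}$$

The map $\psi_y$ depends only on $(h^{(K)},y)$, and $[\Delta(h^{(K)},y)]\le\eta\max\{\gamma_x\lambda^{2K},\gamma_y\}^{1/2}[s]+O(\nu_h)$. In the same way, the condition on $\rho_y$ gives

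$$\sqrt{\gamma_y}\,[q-\psi_y(U)]\le\frac{[s]}{\sqrt{80}}+O(\sqrt{\gamma_x}N). \tag{14}$$

Equations (13) and (14) bound the two nonzero components of $s-v'$. Adding (12) finishes the proof, since $\sqrt{1/32+1/80}+\sqrt{1/128}<0.21+0.09$. ∎

**Lemma A.4** (Descent). *Under (4), for arbitrary vectors $p_t$ and $q_t$, the update (7) satisfies*

$$\mathcal P_t-\mathcal P_{t+1}\ge\eta\|s_t\|_\gamma\big(0.4\|s_t\|_\gamma-1.3\|s_t-v_t\|_\gamma\big).$$

*Proof.* Drop the index $t$ and mark the next iterate with a prime. Let $\bar x$ and $\hat x$ be the minimizers defining $d(y;z)$ and $\Phi_\omega(z)$, and put $\bar b=\nabla_yF(\bar x,y)$.

*Step 1: a quadratic upper bound for $\mathcal P$.* Lemma A.1(iii) and an exact expansion of $\frac\omega2\|x'-z'\|^2$ give

$$\begin{aligned}F_\omega(x',y';z')-F_\omega(x,y;z)\le{}&\langle a,\Delta x\rangle+\langle b,\Delta y\rangle+\langle r,\Delta z\rangle\\&+\tfrac\ell2(\|\Delta x\|+\|\Delta y\|)^2+\tfrac\omega2\big(\|\Delta x\|^2+\|\Delta z\|^2\big).\end{aligned} \tag{15}$$

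For the other two terms of $\mathcal P$ we keep the old minimizers. By the definition of $\Phi_\omega$ and by strong convexity,

$$\Phi_\omega(z')\le\Phi(\hat x)+\tfrac\omega2\|\hat x-z'\|^2,\qquad d(y';z')\ge F_\omega(\bar x,y';z')-\tfrac1{2m}\|\nabla_xF_\omega(\bar x,y';z')\|^2.$$

The last gradient has norm at most $\ell\|\Delta y\|+\omega\|\Delta z\|$, because $\nabla_xF_\omega(\bar x,y;z)=0$. Hence the increment of $\Phi_\omega-d$ is at most

$$\omega\langle\bar x-\hat x,\Delta z\rangle-\langle\bar b,\Delta y\rangle+\tfrac\ell2\|\Delta y\|^2+\tfrac1m\big(\ell^2\|\Delta y\|^2+\omega^2\|\Delta z\|^2\big). \tag{16}$$

Add twice (16) to (15), and use (7) and $\ell\|\Delta x\|\|\Delta y\|\le\frac m{10}\|\Delta x\|^2+\frac{5\ell^2}{2m}\|\Delta y\|^2$. With $\delta=\big(0,\,2(\bar b-b),\,2\omega(\bar x-\hat x)\big)$, we obtain

$$\mathcal P'-\mathcal P\le-\eta\langle v+\delta,s\rangle_\gamma+\frac{3(\omega+\ell)}5\|\Delta x\|^2+\Big(\frac{3\ell}2+\frac{9\ell^2}{2m}\Big)\|\Delta y\|^2+\frac{5\omega^2}{2m}\|\Delta z\|^2.$$

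Multiply the three coefficients by their step sizes $\eta\gamma_x$, $\eta\gamma_y$ and $\eta\gamma_z/\omega$. By (4), the products are at most $\frac3{10}$, $\frac3{32}+\frac9{256}$ and $\frac5{3072}$, respectively. Thus

$$\mathcal P'-\mathcal P\le-\eta\langle v+\delta,s\rangle_\gamma+0.3\,\eta\|s\|_\gamma^2. \tag{17}$$

*Step 2: $\delta$ is a small relative error.* Strong convexity gives $\|\bar b-b\|\le\ell\|\bar x-x\|\le\frac\ell m\|a\|$. Together with the PL inequality at $(\bar x,y)$, it also gives

$$\frac m2\|\hat x-\bar x\|^2\le F_\omega(\hat x,y;z)-d(y;z)\le\Phi_\omega(z)-d(y;z)\le\Phi(\bar x)-F(\bar x,y)\le\frac{\|\bar b\|^2}{2\mu}. \tag{18}$$

Using the two ratios in (4) and $\|\bar b\|^2\le2\|\bar b-b\|^2+2\|b\|^2$, we get

$$\|\delta\|_\gamma^2\le4\gamma_y\|\bar b-b\|^2+\frac{\gamma_y}{384}\|\bar b\|^2\le\frac5{64}\gamma_x\|a\|^2+\frac1{192}\gamma_y\|b\|^2\le\big(0.3\|v\|_\gamma\big)^2.$$

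Therefore $\|v+\delta-s\|_\gamma\le0.3\|s\|_\gamma+1.3\|s-v\|_\gamma$, and so
$$\langle v+\delta,s\rangle_\gamma\ge\|s\|_\gamma\big(0.7\|s\|_\gamma-1.3\|s-v\|_\gamma\big).$$
Substituting in (17) proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Sum Lemma A.4 over $t<T$, use $\mathcal P_T\ge\Phi^*$, and take expectations. By Cauchy–Schwarz and Lemma A.3,

$$\frac{\mathcal P_0-\Phi^*}{\eta T}\ge0.4[s]^2-1.3[s][s-v]\ge0.01[s]^2-O(\sqrt{\gamma_x}N)\,[s].$$

Solving this quadratic inequality, and using Lemma A.3 again to bound $[v]$, gives

$$[s]^2+[v]^2=O\Big(\frac{\mathcal P_0-\Phi^*}{\eta T}+\gamma_xN^2\Big).$$

Now $\nabla_xF(x_t,y_t)=a_t+r_t-\omega\eta\gamma_xp_t$, where $\omega\eta\gamma_x\le\frac12$. Since $\gamma_y=\Theta(\gamma_x)$, $\gamma_z/\omega=\Theta(\gamma_x/\kappa)$ and $\kappa\ge1$, the left side of (6) is at most

$$3\big([a]^2+[r]^2+[p]^2\big)+\kappa[b]^2\le O\Big(\frac\kappa{\gamma_x}\Big)\big([s]^2+[v]^2\big)=O\Big(\frac{\kappa(\mathcal P_0-\Phi^*)}{\gamma_x\eta T}+\kappa N^2\Big).$$

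Expanding $N^2$ from (10) gives the remaining eight terms of (6). ∎

## B Appendix: Comparison with the Original Statement

This appendix is not used in the proof. It checks that Theorem 4.1 covers the theorem of [1].

### B.1 Hyperparameters

The two ratios in (4), the bound on $\eta\gamma_x$ and the bounds on the STORM weights appear in [1, Eq. (94)]. After squaring, entries 6, 9, 7, 12 and 8 of the bound on $\gamma_x$ there read

$$\rho_x\ge32C_p^2\gamma_x^2\sum_{k=0}^K\lambda^{2k},\qquad\rho_x\ge64C_p^2\gamma_x\gamma_y,$$
$$\rho_y\ge80L_f^2\lambda^{2K}\gamma_x\gamma_y,\qquad\rho_y\ge160L_f^2\gamma_x\gamma_y,\qquad\alpha\ge64\gamma_x^2\sum_{k=1}^Kd_k\lambda^{2k}.$$

The constants $C_p$, $A_k$ and $d_k$ of [1, Eqs. (24), (37), (86)] satisfy $C_p^2\ge(K+1)\ell^2$ and $2A_k\ge\ell_k^2$, and hence $\gamma_xd_k\ge D_k$.

It remains to check $\rho_y\ge80L_f^2\gamma_y^2$ and $\eta\gamma_y\le1/(16\ell)$. Suppose first that $\omega\le9\ell$, which includes the choice $\omega=2\ell$ made in [1]. Then both follow from Eq. (94) as printed, since $\gamma_y\le\gamma_x$ and $\eta\gamma_y\le m/(128\ell^2)$. For larger $\omega$, both follow from [1, Eq. (92)], which the original proof imposes and which Eq. (94) is intended to ensure.

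### B.2 Assumptions

We require $f$ to be Lipschitz only in its first argument, whereas [1] requires it in both. The weakening matters. If $\nabla_yF$ is bounded, the PL inequality makes $F(x,\cdot)$ bounded below. By smoothness its gradient then tends to zero along a minimizing sequence, and the PL inequality forces $F(x,\cdot)$ to be constant.

The remaining differences record what the proof in [1] already uses.

- **Smoothness constant.** Our $\ell_0$ is the constant $\hat L$ of [1, Lemma B.1]. The definition of $\ell$ in [1, Section 3.2] prints $L_f$ for $L_g$ inside the sum. As in [1], $\kappa\ge1$.
- **Variance.** The bound $\sigma^2$ on the variance of $g^{(k)}(\cdot;\xi)$ is used in [1, Lemma B.5].
- **Lower bound.** The final potential is discarded between Eqs. (97) and (99) of [1], which amounts to assuming $\Phi^*\ge0$. Some normalization is needed, since adding a constant to $f$ changes $\mathcal P_0$ but not the iterates.
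- **Independence.** Algorithm 1 of [1] uses one symbol for the function-value sample and the Jacobian sample. However, [1, Eq. (44)] treats $\psi_x(U_{t+1};\theta_{t+1})$ as conditionally unbiased for $\psi_x(U_{t+1})$, which is what independent draws provide. The next proposition shows that this reading is necessary.

**Proposition B.1.** *If $\theta_t^{(k)}=\xi_t^{(k)}$, then (6) can fail even though all other assumptions, and the hyperparameter conditions of [1], hold.*

*Proof.* Work in one dimension, with $\xi=\pm1$ equally likely. Let $g^{(1)}(x;\xi)=x+\xi(1+\sin x)$, let the other levels be the identity, and let $f(u,y)=1-\cos u$. Take $\mu=\ell/2$, $\omega=2\ell$ and $x_0=y_0=z_0=0$, so that $\mathcal P_0=\Phi^*=0$. Choose $\alpha=\rho_x=\rho_y=1$ and $\gamma_x=\eta$, which is admissible for small $\eta$. Put $\beta=\eta^2$ and $T=\lfloor c/\beta\rfloor$ for a small fixed $c>0$. All $h_t^{(k)}$ with $k\ge1$ have a common value $h_t$.

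First suppose that $h_0=p_0=0$. At step $t$, write $\xi=\xi_{t+1}$ and $u_i=(1+\xi\cos x_i)\sin h_i+\omega(x_i-z_i)$ for $i=t,t+1$. Then $\Delta x_t=-\beta p_t$, and

$$\Delta h_t=g^{(1)}(x_{t+1};\xi)-g^{(1)}(x_t;\xi)+\beta\big(g^{(1)}(x_t;\xi)-h_t\big),\qquad\Delta p_t=u_{t+1}-u_t+\beta(u_t-p_t).$$

While $x_t,z_t,h_t,p_t$ lie in $[-1,1]$, each moves by $O(\beta)$ per step. For small $c$, they are therefore $O(c)$ up to time $T$ on every sample path. It follows that $\Delta x_t$ and $\Delta z_t$ are $O(c\beta)$, and that

$$\Delta h_t=\beta\xi+O(c\beta),\qquad\Delta p_t=(1+\xi)\Delta h_t+O(c\beta)=\beta(1+\xi)+O(c\beta).$$

For small $c$ this gives $\mathbb Ep_t\ge\beta t/2$ and $\mathbb Ex_t\le-\beta^2t(t-1)/4$. Since $|\nabla_xF(x_t,y_t)|=|\sin x_t|\ge|x_t|/2$, Jensen's inequality shows that the left side of (6) is $\Omega(c^4)$ for all small $\eta$.

With the actual initialization, $(h_0,p_0)\to0$ in probability as $S\to\infty$. The iterates depend continuously on $(h_0,p_0)$, so Fatou's lemma preserves the lower bound in this limit. The right side of (6) tends to $O(\eta^2)$, which is smaller once $\eta$ is small enough. ∎
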